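# From Limited to Minimal Intervention in Facility Location Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommendation system can steer strategic content providers by sometimes showing users content that is not their best match. Its *intervention cost* is the largest harm this can cause to users, over all strategy profiles. For $n\ge3$ providers and users spread uniformly on a segment, Ben-Porat, Goren, Rosenberg and Tennenholtz made the social optimum the unique pure equilibrium at an intervention cost of about $2/n$. We show that the least possible cost is exactly $1/(12n^2)$, and attain it with a simple mediator that treats the providers symmetrically.

We then allow mediators that distinguish between providers. For $n\ge3$ and every user distribution on $[0,1]^d$, such a mediator makes a social optimum both a strong equilibrium and the only correlated equilibrium, at cost $O(\sqrt d\,n^{-1-1/d})$. For fixed $d$ this rate is optimal in the worst case over distributions. For the uniform segment and $n\ge4$, we also determine the exact tradeoff between intervention cost and social cost in pure equilibrium.

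## 1 Introduction

Content providers adapt to the system that recommends them. A rule that serves users best for fixed content may therefore serve them poorly once the content has adapted.

Consider four bloggers, each choosing a point of $[0,1]$ that describes her blog, and readers whose tastes are uniform on that segment. Readers are best off when the blogs are at $1/8$, $3/8$, $5/8$ and $7/8$. If every reader is shown the nearest blog, however, the first blogger gains readers by drifting toward the second. To stop her, the system must send some readers to a blog they like less. This paper determines how much harm of this kind is unavoidable.

### 1.1 Mediated facility location games

The example is a location game in the sense of Hotelling (1929). Ben-Porat, Goren, Rosenberg and Tennenholtz (2019), BGRT hereinafter, added to such games a *mediator*, which observes the chosen locations and directs each user to one of them. They measured its intervention by the worst-case increase in social cost relative to nearest-facility matching.

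Their main result concerns uniform users and $n\ge3$ players. Their mediator LIME induces a unique pure Nash equilibrium (PNE), up to renaming the players, and this equilibrium has optimal social cost. As its randomization parameter vanishes, the intervention cost of LIME lies between $(2n-4)/n^2$ and $(2n-3.5)/n^2$.

### 1.2 The question: How little intervention suffices?

These bounds describe one mediator, and they leave room for better ones. The optimal social cost is $1/(4n)$, so off equilibrium LIME can add about eight times the optimum. For other densities, BGRT give a mediator whose equilibrium need not be optimal, and whose intervention cost is at least $1/4-O(1/n)$ even for uniform users. We ask for the least intervention cost over *all* mediators.

### 1.3 Our results

Section 2 describes the model. Section 3 contains the main result, for the uniform segment and every $n\ge3$. The Peripheral Intervention Mediator, PRIME, has the same equilibrium guarantee as LIME and intervention cost exactly $1/(12n^2)$. This is smaller by a factor of at least $24(n-2)$. No mediator with a PNE of optimal social cost does better.

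Section 4 gives four extensions, again for $n\ge3$.

- **Coalitions and correlated play.** An arbitrarily small additional cost removes all other equilibria, including mixed and correlated ones. On the uniform segment, it also pays for resilience to all coalitions.
- **Smaller budgets.** For the uniform segment and $n\ge4$, we find the infimum of the social cost in a PNE for every positive intervention budget.
- **Arbitrary distributions.** We implement the optimum for every user distribution on $[0,1]^d$, at the best possible worst-case rate for fixed $d$. On the segment, the worst-case cost is $(1+o(1))/n^2$.
- **Neutrality.** The mediators in these extensions are not neutral, that is, they use the players' names. For arbitrary distributions we show that this is necessary.

Table 1 compares the bounds. All proofs appear in the appendix.

| Users | BGRT | Our upper bound | Lower bound for all mediators |
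|---|---|---|---|
| Uniform on $[0,1]$ | about $\frac2n$ | $\frac1{12n^2}$ | $\frac1{12n^2}$ |
| Worst case on $[0,1]$ | optimum not guaranteed | $\frac1{n(n+1)}+\gamma$ | $\frac{1-o(1)}{n^2}$ |
| Worst case on $[0,1]^d$, fixed $d\ge2$ | not treated | $4\sqrt d\,n^{-1-1/d}+\gamma$ | $(1-o(1))\,n^{-1-1/d}$ |

*Table 1: The intervention cost of a unique, socially optimal equilibrium for $n\ge3$. Here $\gamma>0$ is arbitrary.*

### 1.4 Related work

The closest work is BGRT, to which the model, the intervention cost and the neutrality requirement are due. We know of no later improvement of their bounds. Like LIME, PRIME builds on the observation of Eaton and Lipsey (1975) that an unpaired peripheral facility gains by moving inward.

Ben-Porat and Tennenholtz (2018) design a mediator that satisfies fairness axioms and guarantees a PNE. Yao et al. (2023) raise user welfare by designing the rewards of content creators, and Hu et al. (2023) do so with learning algorithms that punish producers. Monderer and Tennenholtz (2004) implement outcomes by promising payments. Unlike these works, we minimize the worst-case harm to users, and the mediator's only tool is to redistribute them.

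Theorem 3 adapts the *integer game* of implementation theory (Maskin 1999), in which unwanted equilibria are broken by a prize for naming the largest integer. Our players send no messages, so the integer is encoded in the location and the prize is paid in users.

Finally, Theorem 5 involves the decrease in optimal social cost when one facility is added. For regular distributions, quantization theory gives this quantity the order $n^{-1-1/d}$ (see Graf, Luschgy and Pagès 2012; Zhu 2017). We borrow the standard step of deleting a point and sending its users to a neighbor. The connection to intervention cost is, to our knowledge, new.

## 2 Mathematical Formulation

We use the model of BGRT, with a more general user space. A game consists of the following.

1. A compact metric space $(X,\rho)$ without isolated points, and a Borel probability measure $\mu$ of users on $X$.
2. Players $[n]=\{1,\dots,n\}$. Player $i$ places a facility at $s_i\in X$, and $\mathbf s=(s_1,\dots,s_n)$ is the strategy profile.
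3. A mediator $\mathcal M$, which selects an *allocation* $\mathcal M(\mathbf s)$ for each profile. An allocation is a Borel map $A:X\to\Delta([n])$, where $A_i(t)$ is the probability that user $t$ is sent to player $i$.
4. Payoffs $\pi_i(\mathbf s)=\pi_i(\mathcal M(\mathbf s))$, where $\pi_i(A)=\int A_i\,d\mu$. The payoffs sum to one.

The *uniform segment* is $X=[0,1]$ with Lebesgue measure. A facility is *lone* if no other facility shares its location. A mediator is *neutral* if exchanging the strategies of two players exchanges their payoffs.

**Equilibrium.** A profile is *$k$-strong* if no nonempty set of at most $k$ players has a joint deviation that strictly benefits all its members. A PNE is a $1$-strong profile, and a *strong equilibrium* is an $n$-strong profile.

When payoffs are Borel, a distribution over profiles is a *correlated equilibrium* if $\mathbb E\,\pi_i(f(s_i),\mathbf s_{-i})\le\mathbb E\,\pi_i(\mathbf s)$ for every $i$ and every Borel $f:X\to X$. Every pure or mixed Nash equilibrium is a correlated equilibrium.

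### 2.1 Social cost

The social cost of an allocation is the average distance that users travel:
$$\mathrm{SC}(A,\mathbf s)=\int\sum_iA_i(t)\,\rho(s_i,t)\,d\mu(t).$$
We write $\mathrm{SC}(\mathcal M,\mathbf s)$ for $\mathrm{SC}(\mathcal M(\mathbf s),\mathbf s)$.

### 2.2 No intervention mediator

The mediator NIME sends each user to a nearest facility, with ties broken uniformly. The *cell* of a facility is the set of users to whom it is nearest. Let $\mathrm{OPT}_n=\min_{\mathbf s}\mathrm{SC}(\mathrm{NIME},\mathbf s)$.

A PNE $\mathbf s$ of $\mathcal M$ is *optimal* if $\mathrm{SC}(\mathcal M,\mathbf s)=\mathrm{OPT}_n$. In that case $\mathbf s$ attains the minimum above, and almost every user is sent to a nearest facility.

On the uniform segment, the facilities and the midpoints between consecutive facilities cut $[0,1]$ into $2n$ *half-cells*, some possibly empty. Under NIME, a half-cell of length $x$ contributes $x^2/2$ to the social cost. By strict convexity $\mathrm{OPT}_n=1/(4n)$, and the only optimal profile, up to renaming, is $\mathbf o=(o_1,\dots,o_n)$, where
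$$o_i=(2i-1)h,\qquad h=\frac1{2n}.$$

### 2.3 Intervention cost

The *excess* of an allocation is $\mathrm{EX}(A,\mathbf s)=\mathrm{SC}(A,\mathbf s)-\mathrm{SC}(\mathrm{NIME},\mathbf s)$.

**Definition 1** (BGRT). The intervention cost of $\mathcal M$ is $\mathcal I_n(\mathcal M)=\sup_{\mathbf s}\mathrm{EX}(\mathcal M(\mathbf s),\mathbf s)$.

On the uniform segment, our basic intervention is a *boundary shift*. Suppose that a lone facility has an adjacent facility at distance $\lambda$. A user in its cell, at distance $u$ from their common boundary, travels $\min\{\lambda,2u\}$ farther if he is sent to that neighbor. Moving the boundary into the cell by $e$ therefore has excess
$$\phi(\lambda,e)=\int_0^e\min\{\lambda,2u\}\,du.$$
We set $\phi(\lambda,e)=0$ for $e\le0$.

**Lemma 1.** *We have $\phi(\lambda,e)\le e^2$. For $r>0$, the maximum of $\phi(\lambda,r-\lambda/2)$ over $\lambda\ge0$ is $r^2/3$, attained at $\lambda=2r/3$.*

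## 3 Peripheral Intervention Mediator (PRIME)

This section concerns the uniform segment with $n\ge3$. Under NIME, only the two peripheral players wish to leave $\mathbf o$. A small inward move wins few users, and a large one wins users who are almost as close to the neighboring facility. Either way, the gain is cheap to cancel, and Rules 1 and 2 below cancel it. Equilibria of NIME have a pair of facilities at the leftmost location, and Rule 3 breaks them with a small tax on that pair.

> **Algorithm 1: PRIME**
>
> *Input:* a profile with sorted locations $x_1\le\dots\le x_n$, and a user $t$. Let $\epsilon=1/(12n^2)$.
>
> 1. If $x_1\in(o_1,o_2)$ and $x_j=o_j$ for all $j\ge2$: send $t$ to $o_2$ if $t\in(1/n,o_2)$, and follow NIME otherwise.
> 2. If $x_n\in(o_{n-1},o_n)$ and $x_j=o_j$ for all $j\le n-1$: send $t$ to $o_{n-1}$ if $t\in(o_{n-1},1-1/n)$, and follow NIME otherwise.
> 3. If $x_1=x_2<x_3$: with probability $\epsilon$, send $t$ to a uniformly random player not located at $x_1$. With the remaining probability, follow NIME.
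> 4. At every other profile, follow NIME.

The rules are mutually exclusive. They do not use the players' names, so PRIME is neutral.

**Example 1.** Let $n=4$, and let player 1 deviate from $\mathbf o$ to $7/24$. Her cell becomes $[0,1/3]$. Rule 1 hands $(1/4,1/3)$ to player 2, so player 1 still earns $1/4$. The excess is $\phi(1/12,1/12)=1/192$. Next consider $(1/4,1/4,3/4,3/4)$, which is a PNE of NIME. Under Rule 3 each of the left players earns $(1-\epsilon)/4$, and either can earn almost $1/4$ by stepping slightly to the left.

### 3.1 Pure Nash equilibrium

We first show that the tax has its intended effect.

**Lemma 2.** *In every PNE of PRIME, the leftmost facility is lone.*

A lone leftmost player wishes to move inward unless Rule 1 stops her. This leads to uniqueness.

**Theorem 1.** *On the uniform segment with $n\ge3$, the profile $\mathbf o$ is the unique PNE of PRIME, up to renaming the players. Its social cost is the optimum $1/(4n)$.*

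### 3.2 Intervention cost

We begin with a constraint on every mediator: a small intervention cost forces large peripheral payoffs.

**Lemma 3.** *On the uniform segment, let $\mathcal I_n(\mathcal M)\le r^2/3$ with $r\ge0$. Let $\mathbf s$ be a PNE of $\mathcal M$, with the players numbered so that $s_1\le\dots\le s_n$. Then $\pi_1(\mathbf s)\ge s_2-r$ and $\pi_n(\mathbf s)\ge1-s_{n-1}-r$.*

PRIME meets the resulting lower bound exactly.

**Theorem 2.** *On the uniform segment with $n\ge3$, every mediator $\mathcal M$ with an optimal PNE satisfies*
$$\mathcal I_n(\mathcal M)\ \ge\ \frac1{12n^2}\ =\ \mathcal I_n(\mathrm{PRIME}).$$

The lower bound assumes neither neutrality nor uniqueness of the equilibrium.

## 4 Extensions

### 4.1 Coalitions and correlated play

Return to a general $(X,\mu)$. Fix a *target* consisting of a profile $\mathbf s^*$ and an allocation $A^*$, and let $p_i=\pi_i(A^*)$. The set of *movers* at $\mathbf s$ is $K(\mathbf s)=\{i:s_i\ne s_i^*\}$.

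An allocation $A$ *caps* player $i$ if $\pi_i(A)\le p_i$. Let $c_i(\mathbf s)$ be the infimum of $\mathrm{EX}(A,\mathbf s)$ over such allocations. To deter a joint deviation it is necessary and sufficient to cap one mover. We therefore define, for $k\in[n]$,
$$D_k=\max\Big\{\mathrm{EX}(A^*,\mathbf s^*),\ \sup_{\mathbf s:\,1\le|K(\mathbf s)|\le k}\ \min_{i\in K(\mathbf s)}c_i(\mathbf s)\Big\}.$$
This quantity ignores other equilibria. The next theorem shows that removing them costs arbitrarily little.

**Theorem 3.** *Let $n\ge3$ and $k\in[n]$. If $\mathcal M(\mathbf s^*)=A^*$ and $\mathbf s^*$ is $k$-strong under $\mathcal M$, then $\mathcal I_n(\mathcal M)\ge D_k$. Conversely, for every $\gamma>0$ there is such a mediator with $\mathcal I_n(\mathcal M)\le D_k+\gamma$, whose only correlated equilibrium is the point mass at $\mathbf s^*$.*

On the uniform segment, coalitions turn out to be no more expensive to deter than individuals.

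**Proposition 1.** *On the uniform segment with $n\ge3$, for every $\gamma>0$ there is a mediator with intervention cost at most $1/(12n^2)+\gamma$ under which $\mathbf o$ is an optimal PNE, a strong equilibrium and the only correlated equilibrium.*

### 4.2 Configurable intervention cost

BGRT ask how welfare can be traded for less intervention, and give examples for particular values of $n$. We determine the whole tradeoff. For a budget $0<B\le1/(12n^2)$, put
$$r=\sqrt{3B},\qquad y=\min\Big\{\Big(1+\frac1{\sqrt6}\Big)r,\ \frac{1+2(n-2)r}{4(n-1)}\Big\},$$
$$F(B)=2y^2+2(y-r)^2+\frac{(1-4y)^2}{4(n-2)}.$$

**Theorem 4.** *Consider the uniform segment with $n\ge4$ and $0<B\le1/(12n^2)$. If $\mathcal I_n(\mathcal M)\le B$, then every PNE of $\mathcal M$ has social cost at least $F(B)$. For every $\gamma>0$, there is a mediator with $\mathcal I_n(\mathcal M)\le B$ whose only correlated equilibrium is a PNE of social cost at most $F(B)+\gamma$.*

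The curve runs from $1/(4(n-2))$ as $B\to0$ to the optimum $1/(4n)$ at $B=1/(12n^2)$.

### 4.3 Non-uniform user distribution

With non-uniform users, optimal cells may have very different masses, so a player may gain a lot by jumping far away. Even so, deterring her harms users no more than one additional facility would help them.

**Theorem 5.** *Let $(X,\mu)$ be as in Section 2, let $n\ge3$ and $\gamma>0$, and let $\mathbf s^*$ attain $\mathrm{OPT}_n$. There is a mediator under which $\mathbf s^*$ is an optimal PNE, a strong equilibrium and the only correlated equilibrium, with*
$$\mathcal I_n(\mathcal M)\le\mathrm{OPT}_n-\mathrm{OPT}_{n+1}+\gamma.$$
*For every $\mu$, the difference $\mathrm{OPT}_n-\mathrm{OPT}_{n+1}$ is at most $\frac1{n(n+1)}$ on $[0,1]$, and at most $4\sqrt d\,n^{-1-1/d}$ on the Euclidean cube $[0,1]^d$ with $d\ge2$.*

The rate is optimal in every fixed dimension, and on the segment so is the leading constant.

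**Proposition 2.** *Fix $d\ge1$. For every large $n$ there is a continuous density on $[0,1]^d$, depending on $n$, for which every mediator with an optimal PNE has intervention cost at least $(1-o(1))\,n^{-1-1/d}$.*

### 4.4 Neutral mediators

By Theorem 2, neutrality costs nothing when the goal is a unique optimal PNE on the uniform segment. For general densities it can force a cost close to the trivial bound of $1$. Hence the bounds of Theorem 5 require mediators that are not neutral.

**Proposition 3.** *For every $n\ge3$ and $\gamma>0$, there is a continuous density on $[0,1]$ for which every neutral mediator with an optimal PNE has intervention cost at least $1-\gamma$.*

## 5 Discussion

The intervention needed for a unique optimal equilibrium is determined by the cost of deterring deviations from it. Our equilibria are exact but not strict, and we make no claim about learning dynamics. In addition, the mediator of Theorem 3, unlike PRIME, uses an integer game, so Jackson's (1992) objections to such mechanisms apply to it. It would be interesting to find the least intervention cost when payoffs must depend continuously on locations, or when natural dynamics must reach the optimum.

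## References

- Ben-Porat, O.; Goren, G.; Rosenberg, I.; and Tennenholtz, M. 2019. From recommendation systems to facility location games. *AAAI*. arXiv:1809.02931.
- Ben-Porat, O., and Tennenholtz, M. 2018. A game-theoretic approach to recommendation systems with strategic content providers. *NeurIPS*. arXiv:1806.00955.
- Eaton, B. C., and Lipsey, R. G. 1975. The principle of minimum differentiation reconsidered. *Review of Economic Studies* 42.
- Graf, S.; Luschgy, H.; and Pagès, G. 2012. The local quantization behavior of absolutely continuous probabilities. *Annals of Probability* 40. arXiv:1009.5093.
- Hotelling, H. 1929. Stability in competition. *Economic Journal* 39.
- Hu, X.; Jagadeesan, M.; Jordan, M. I.; and Steinhardt, J. 2023. Incentivizing high-quality content in online recommender systems. arXiv:2306.07479.
- Jackson, M. O. 1992. Implementation in undominated strategies: A look at bounded mechanisms. *Review of Economic Studies* 59.
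- Maskin, E. 1999. Nash equilibrium and welfare optimality. *Review of Economic Studies* 66.
- Monderer, D., and Tennenholtz, M. 2004. K-implementation. *Journal of Artificial Intelligence Research* 21.
- Yao, F.; Li, C.; Sankararaman, K. A.; Liao, Y.; Zhu, Y.; Wang, Q.; Wang, H.; and Xu, H. 2023. Rethinking incentives in recommender systems: Are monotone rewards always beneficial? arXiv:2306.07893.
- Zhu, S. 2017. Asymptotic local uniformity of the quantization error for Ahlfors-David probability measures. arXiv:1708.07657.

## A Omitted proofs from Section 2

**Proof of Lemma 1.** The integrand is at most $2u$, which gives the first claim. If $\lambda\le r$, then $r-\lambda/2\ge\lambda/2$, and
$$\phi(\lambda,r-\lambda/2)=\frac{\lambda^2}4+\lambda(r-\lambda)=\frac{r^2}3-\frac34\Big(\lambda-\frac{2r}3\Big)^2.$$
If $\lambda>r$, then $r-\lambda/2<r/2$, so the value is at most $r^2/4$. ∎

## B Omitted proofs from Section 3

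**Proof of Lemma 2.** Suppose that $m\ge2$ players share the leftmost location $a$, whose cell is $[0,b]$. Note that $b>0$. Each of them earns $(1-\epsilon)b/2$ if $m=2$, and $b/m$ if $m\ge3$. Both values are less than $b/2$.

Let one of them move by a small $\delta>0$ into the longer of $[0,a]$ and $[a,b]$. As $\delta\to0$, her NIME payoff tends to $\max\{a,b-a\}\ge b/2$. She therefore gains if Rule 4 applies after the move.

Rule 2 does not apply, because it requires the two leftmost facilities to be $2h$ apart. For small $\delta$, two cases remain.

- *Rule 1 applies.* The second facility from the left must be lone and at $o_2$. Since $a+\delta\ne o_2$ for small $\delta$, this means that $m=2$, she moved left, $a=o_2$, and the next facility is at $o_3$. Thus $b=4h$, and she now earns $2h=b/2$.
- *Rule 3 applies.* Then $m=3$ and she moved right. In the limit she earns at least $(1-\epsilon)b/2>b/3$.

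In each case the deviation is beneficial. ∎

**Proof of Theorem 1.**

*Step 1: $\mathbf o$ is an optimal PNE.* At $\mathbf o$, PRIME follows NIME, so the social cost is optimal and every payoff is $2h$. Let player $i$ move to $z\ne o_i$.

If $z$ is occupied, its cell has length at most $4h$. She receives half of it, or less under Rule 3.

If $z$ is unoccupied and Rule 1 or 2 applies, then she is the peripheral player in that rule and earns exactly $2h$.

Otherwise NIME applies. Between two other facilities she earns half of their distance, which is at most $2h$. To the left of all the others she earns at most $h$ if $i\ne1$. If $i=1$, then $z<o_1$ and she earns $(z+3h)/2<2h$. The right end is symmetric.

*Step 2: No PNE falls under Rule 1 or Rule 2.* Under Rule 1 the player at $o_n$ earns $2h$, because $n\ge3$. If she moves into $(o_{n-1},o_n)$, all facilities are lone and two of them lie outside $\{o_1,\dots,o_n\}$. Then NIME applies, and she earns more than $2h$. Rule 2 is symmetric.

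*Step 3: There is no other PNE.* Suppose that a PNE has sorted locations $\mathbf x\ne\mathbf o$. By Lemma 2 and Step 2, we have $x_1<x_2$ and NIME applies. Move the leftmost player to some $z\in(x_1,x_2)$, choosing $z<o_1$ if $x_1<o_1$.

Since $z\ne o_1$ and $z<x_2$, Rules 2 and 3 do not apply. Rule 1 would require $x_j=o_j$ for all $j\ge2$, and $o_1\le x_1<o_2$. Then $\mathbf x$ would equal $\mathbf o$ or fall under Rule 1, and both are excluded. So NIME still applies, and she gains $(z-x_1)/2>0$, a contradiction. ∎

**Proof of Lemma 3.** Suppose that $R=s_2-\pi_1(\mathbf s)>r$. Since $R\le s_2$, player 1 can locate at $s_2-2R/3$. Her cell is then $[0,s_2-R/3]$. Because $\mathbf s$ is a PNE, she earns at most $s_2-R$ there. Hence a mass of at least $2R/3$ from her cell is sent to other players, all of whom are located at $s_2$ or beyond.

A redirected user at distance $u$ from the right end of the cell travels at least $\min\{2R/3,2u\}$ farther than under NIME. This is nondecreasing in $u$, and the redirected mass has density at most one. The excess is therefore at least $\phi(2R/3,2R/3)=R^2/3>r^2/3$, a contradiction. The bound for player $n$ is symmetric. ∎

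**Proof of Theorem 2.** In a sorted optimal PNE, $s_2=3h$ and $\pi_1=2h$. Lemma 3 with $r=\sqrt{3\mathcal I_n(\mathcal M)}$ gives $r\ge h$. Thus $\mathcal I_n(\mathcal M)\ge h^2/3=1/(12n^2)$. By Theorem 1, this applies to PRIME as well.

For the upper bound, consider Rule 1 with $\lambda=o_2-x_1$. It moves one boundary from $3h-\lambda/2$ to $2h$. Its excess is $\phi(\lambda,h-\lambda/2)\le h^2/3$ by Lemma 1. Rule 2 is symmetric. Rule 3 has excess at most $\epsilon=h^2/3$, since distances are at most one. Rule 4 has no excess. ∎

## C Proof of Theorem 3

For the lower bound, let $1\le|K(\mathbf s)|\le k$. The allocation $\mathcal M(\mathbf s)$ must cap some mover, since otherwise the coalition $K(\mathbf s)$ gains by deviating to $\mathbf s$. Together with $\mathcal M(\mathbf s^*)=A^*$, this gives $\mathcal I_n(\mathcal M)\ge D_k$.

For the converse, fix $\eta\in(0,1)$ with $(3+\operatorname{diam}X)\,\eta\le\gamma$.

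*Step 1: Rounding and levels.* For each player $i$, take a maximal subset of $X$ that contains $s_i^*$ and has pairwise distances at least $\eta$. It is finite by compactness. Round each strategy $s_i$ to a nearest point $\hat s_i$ of this set, breaking ties in a fixed order. Then $\rho(s_i,\hat s_i)<\eta$. Since $s_i^*$ rounds to itself, $K(\hat{\mathbf s})\subseteq K(\mathbf s)$.

The strategies that round to a given point form a Borel *class*. A class contains the open ball of radius $\eta/2$ around that point, so it is infinite, as $X$ has no isolated points. In each class choose a sequence of distinct points other than $s_i^*$, and give the $m$-th point *level* $m$. All other points have level $0$.

*Step 2: The mediator.* For each of the finitely many rounded profiles $\hat{\mathbf s}$, fix an allocation $A^{\hat{\mathbf s}}$ and a set of *eligible* players as follows.

- If $\hat{\mathbf s}=\mathbf s^*$, take $A^*$. All players are eligible.
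- If $1\le|K(\hat{\mathbf s})|\le k$, take an allocation that caps some $j\in K(\hat{\mathbf s})$ and has excess at most $D_k+\eta$ at $\hat{\mathbf s}$. All players except $j$ are eligible.
- Otherwise take $\mathrm{NIME}(\hat{\mathbf s})$. All players are eligible.

At a profile $\mathbf s$, the mediator acts by one of two rules.

- **(a)** If $\hat{\mathbf s}=\mathbf s^*$ and $|K(\mathbf s)|\le1$, it uses $A^*$.
- **(b)** Otherwise it uses $A^{\hat{\mathbf s}}$ with probability $1-\eta$. With probability $\eta$ it sends the user to the *winner*, the eligible player of highest level, with ties broken by index.

The payoffs are Borel, and $\mathcal M(\mathbf s^*)=A^*$.

*Step 3: Intervention cost.* Moving every facility by at most $\eta$ changes the social cost of a fixed allocation by at most $\eta$, and likewise the social cost of NIME. Hence $\mathrm{EX}(A^{\hat{\mathbf s}},\mathbf s)\le D_k+3\eta$. The users sent to the winner add at most $\eta\operatorname{diam}X$. Thus $\mathcal I_n(\mathcal M)\le D_k+\gamma$.

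*Step 4: $\mathbf s^*$ is $k$-strong.* Let $1\le|K(\mathbf s)|\le k$. Recall that the payoffs of an allocation do not depend on the locations.

If $\hat{\mathbf s}\ne\mathbf s^*$, the ineligible player $j$ is a mover and earns at most $(1-\eta)p_j$. If $\hat{\mathbf s}=\mathbf s^*$ and there is one mover $i$, she earns $p_i$. If $\hat{\mathbf s}=\mathbf s^*$ and there are several movers, then some mover $i$ is not the winner, and she earns $(1-\eta)p_i$. So some mover always fails to gain.

*Step 5: Uniqueness.* Consider the deviation in which player $i$ replaces $s_i$ by the point of level $m$ in its class. This leaves $\hat{\mathbf s}$ unchanged and makes her a mover. For fixed $\mathbf s$, once $m$ exceeds the levels of all the other players, her payoff takes a value $v_i(\mathbf s)$ that does not depend on $m$. This value is
$$v_i(\mathbf s)=(1-\eta)\,\pi_i(A^{\hat{\mathbf s}})+\eta,$$
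with two exceptions:

- If $i$ is ineligible, then $v_i(\mathbf s)=(1-\eta)\pi_i(A^{\hat{\mathbf s}})$.
- If $\hat{\mathbf s}=\mathbf s^*$ and $\mathbf s_{-i}=\mathbf s^*_{-i}$, then rule (a) applies, and $v_i(\mathbf s)=p_i\ge(1-\eta)\pi_i(A^{\hat{\mathbf s}})$.

The first exception requires $\hat{\mathbf s}\ne\mathbf s^*$ and concerns one player. When $\mathbf s\ne\mathbf s^*$, the second also concerns at most one player. So for $\mathbf s\ne\mathbf s^*$ at most one player is exceptional, and
$$\sum_iv_i(\mathbf s)\ge1-\eta+(n-1)\eta=1+(n-2)\eta.$$
At $\mathbf s^*$ the sum is $\sum_ip_i=1$.

In a correlated equilibrium, none of these deviations is beneficial. Letting $m\to\infty$, bounded convergence gives $\mathbb E\,v_i\le\mathbb E\,\pi_i$ for every $i$. Summing over the players,
$$1+(n-2)\,\eta\,\Pr[\mathbf s\ne\mathbf s^*]\le1.$$
Since $n\ge3$, we conclude that $\mathbf s=\mathbf s^*$ almost surely. ∎

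## D Omitted proofs from Section 4

We use twice the fact that a mover who is not lone can be capped with no excess: follow NIME, and hand her users to another player at her location.

**Proof of Proposition 1.** Take the target $(\mathbf o,\mathrm{NIME}(\mathbf o))$, so that $p_i=2h$. By Theorem 3, it suffices to cap some mover at each $\mathbf s\ne\mathbf o$ with excess at most $h^2/3$.

If all players move, then NIME caps one of them. So assume that some player does not move, and that all movers are lone. By Lemma 1, a boundary shift suffices if some mover has NIME payoff at most one of the following:

- (i) $2h+h/2$;
- (ii) $3h-\lambda/2$, where $\lambda$ is her distance to an adjacent facility.

The non-movers cut $[0,1]$ into gaps. There are as many movers as vacated points of $\mathbf o$. Hence some gap contains $a\ge1$ movers and at most $a$ vacated points.

*The gap reaches $0$ or $1$.* Its length is at most $(2a+1)h$, and it contains the cells of its movers. If $a\ge2$, one of them satisfies (i). If $a=1$, the mover satisfies (ii), where $\lambda$ is her distance to the non-mover at the end of the gap.

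*The gap lies between two non-movers.* Write its facilities, including the endpoints, as $z_0<z_1<\dots<z_{a+1}$. Then $z_{a+1}-z_0\le2(a+1)h$. The mover at $z_j$ earns $(z_{j+1}-z_{j-1})/2$. By telescoping, the $\lceil a/2\rceil$ movers with odd $j$ earn at most $(a+1)h$ in total. If $a$ is odd or $a\ge4$, one of them satisfies (i).

If $a=2$, assume by symmetry that $\lambda=z_1-z_0\le z_3-z_2$. The mover at $z_1$ earns $(z_2-z_0)/2\le(6h-\lambda)/2$, which is (ii). ∎

**Proof of Theorem 4.** Write $x_+=\max\{x,0\}$, and define the convex function
$$f(x)=2x^2+2(x-r)_+^2+\frac{(1-4x)^2}{4(n-2)}.$$
Let $y_0=\frac{1+2(n-2)r}{4(n-1)}$. Since $r\le h$, we have $r\le y_0\le h$, and differentiation gives $f'(y_0)=0$. Hence $r\le y\le h$, and $F(B)=f(y)$ is the minimum of $f$ over $x\le(1+1/\sqrt6)r$.

*Lower bound.* Let $\mathbf s$ be a sorted PNE. Put $x_L=(s_2-s_1)/2$, $x_R=(s_n-s_{n-1})/2$ and $x=(x_L+x_R)/2$. Four half-cells have lengths $x_L,x_L,x_R,x_R$, and the other $2n-4$ have total length $1-4x$. By convexity,
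$$\mathrm{SC}(\mathrm{NIME},\mathbf s)\ge2x^2+\frac{(1-4x)^2}{4(n-2)}.$$

A user $t$ sent to player 1 contributes at least $(|t-s_1|-|t-s_2|)_+$ to the excess. This is nondecreasing in $t$, and Lemma 3 gives $\pi_1(\mathbf s)\ge s_2-r$. So if $x_L>r$, her users contribute at least
$$\int_{s_2-x_L}^{s_2-r}2(t-s_2+x_L)\,dt=(x_L-r)^2.$$
Symmetrically, the users sent to player $n$ contribute at least $(x_R-r)_+^2$. Therefore
$$\frac{r^2}3\ge\mathrm{EX}(\mathcal M(\mathbf s),\mathbf s)\ge(x_L-r)_+^2+(x_R-r)_+^2\ge2(x-r)_+^2.$$
It follows that $x\le(1+1/\sqrt6)r$, and that $\mathrm{SC}(\mathcal M,\mathbf s)\ge f(x)\ge F(B)$.

*Upper bound.* Let $\ell=(1-4y)/(2n-4)$. Since $y\le h$, we have $y\le\ell$. Define $\mathbf s^*$ by $s_1^*=\ell$ and the consecutive distances $2y,2\ell,\dots,2\ell,2y$, so that $s_n^*=1-\ell$.

Obtain $A^*$ from NIME by moving the first boundary to $s_2^*-r$ and the last to $s_{n-1}^*+r$. Its excess is $2(y-r)^2\le B$, and its social cost is $F(B)$. The payoffs are
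$$p_1=p_n=\ell+2y-r,\qquad p_2=p_{n-1}=\ell+r,\qquad p_j=2\ell\quad(3\le j\le n-2).$$

We show that $D_1\le B$. Consider a single mover $i$, who we may assume is lone. The other players cut $[0,1]$ into gaps. In a gap that does not contain $s_i^*$, her NIME payoff is at most $\ell\le p_i$. In the gap that contains $s_i^*$ there are three cases.

- If $3\le i\le n-2$, she earns $2\ell=p_i$.
- If $i\in\{2,n-1\}$, she earns $\ell+y=p_i+(y-r)$. By Lemma 1, she can be capped with excess at most $(y-r)^2\le B$.
- If $i\in\{1,n\}$ and her neighbor is at distance $\lambda$, she earns $p_i+r-\lambda/2$. By Lemma 1, she can be capped with excess at most $r^2/3=B$.

Finally, $F$ is continuous, so some $0<B'<B$ has $F(B')\le F(B)+\gamma$. Apply Theorem 3 to the target constructed for $B'$, with $k=1$ and additional cost $B-B'$. ∎

**Proof of Theorem 5.** Let $G=\mathrm{OPT}_n-\mathrm{OPT}_{n+1}$. Partition $X$ into sets $V_1,\dots,V_n$ by assigning each user to a nearest facility of $\mathbf s^*$, with ties broken by index. Let $A^*$ be this allocation. Its excess is zero, and $p_i=\mu(V_i)$.

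*Step 1: $D_n\le G$.* Fix $\mathbf s\ne\mathbf s^*$, and let $W_1,\dots,W_n$ be the corresponding partition for $\mathbf s$. Put $K=K(\mathbf s)$ and $U=\bigcup_{j\in K}V_j$. Then
$$\sum_{i\in K}\mu(W_i\cap U)\le\mu(U)=\sum_{i\in K}p_i,$$
so some mover $i$ has $\mu(W_i\cap U)\le p_i$.

Start from the allocation given by $W_1,\dots,W_n$, and redirect each $t\in W_i\setminus U$ to the player $j$ with $t\in V_j$. This caps player $i$. Each such $j$ is a non-mover, so she is at distance $\rho(t,\mathbf s^*):=\min_l\rho(t,s_l^*)$ from $t$. The excess is therefore
$$\int_{W_i\setminus U}\big(\rho(t,\mathbf s^*)-\rho(t,s_i)\big)\,d\mu\ \le\ \int_X\big(\rho(t,\mathbf s^*)-\rho(t,s_i)\big)_+\,d\mu.$$
The right side equals $\mathrm{OPT}_n$ minus the NIME social cost of the $n+1$ facilities $s_1^*,\dots,s_n^*,s_i$. It is thus at most $G$. Theorem 3 with $k=n$ now gives the mediator.

*Step 2: A spanning tree bound.* Take an optimal profile of $n+1$ facilities, and a spanning tree on them of total length $L$. Let $m_v$ be the mass that facility $v$ serves under NIME, and root the tree at a facility of largest mass. For each of the $n$ other facilities, let $\ell_v$ be the distance to its parent.

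Deleting $v$ and sending its users to its parent shows that $G\le m_v\ell_v$. The non-root masses sum to at most $n/(n+1)$. By the Cauchy–Schwarz inequality,
$$n\sqrt G\le\sum_{v\ne\mathrm{root}}\sqrt{m_v\ell_v}\le\sqrt{\frac{nL}{n+1}},\qquad\text{so}\qquad G\le\frac L{n(n+1)}.$$

*Step 3: The length of the tree.* On $[0,1]$, joining consecutive facilities gives $L\le1$.

On $[0,1]^d$ with $d\ge2$, we use a classical pigeonhole argument. Divide the cube into $\lfloor j^{1/d}\rfloor^d\le j$ equal subcubes. Among any $j+1$ points, two share a subcube, and their distance is at most $2\sqrt d\,j^{-1/d}$. Join these two, discard one of them, and repeat, for $j=n,\dots,1$. This yields a spanning tree with
$$L\le2\sqrt d\sum_{j=1}^nj^{-1/d}\le4\sqrt d\,n^{1-1/d}.$$
Both bounds on $G$ follow from Step 2. ∎

The last two proofs use the following *smoothing*. Let $\nu$ be a finitely supported distribution on $[0,1]^d$ with a unique optimal profile, up to renaming. Replace each atom by a continuous bump of the same mass, supported in the cube within distance $\delta$ of the atom. This changes the NIME social cost of every profile by at most $\delta$. By compactness, all optimal profiles of the smoothed distribution approach that of $\nu$, up to renaming, as $\delta\to0$.

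**Proof of Proposition 2.** Let $R=n^{-1/(2d)}$, and take the regular grid on $[R,1]^d$ with $\lceil n^{1/d}\rceil$ points per side. Its spacing is $\ell=(1+o(1))n^{-1/d}$, so $\ell/R\to0$. Choose distinct grid points $z_1,\dots,z_n$ with $\rho(z_{n-1},z_n)=\ell$, and let $z_0$ be the origin.

Put $w=2\ell/(nR)=o(1/n)$. Give mass $w$ to $z_0$, mass $m=1/n-w$ to $z_n$, and mass $1/n$ to each of the other points. Take $n$ large enough that $w<m$ and $\ell<R$.

We claim that $(z_0,\dots,z_{n-1})$, whose cost is $m\ell$, is the unique optimal profile. With $n$ facilities, two of the $n+1$ atoms share a nearest facility $x$. Call them $a$ and $b$, with masses $m_a\ge m_b$. By the triangle inequality, they contribute at least
$$m_b\,\rho(a,b)+(m_a-m_b)\,\rho(a,x).$$
If $b=z_0$, this is at least $wR=2\ell/n>m\ell$. If $b\notin\{z_0,z_n\}$, it is at least $\ell/n>m\ell$. If $b=z_n$, it is at least $m\ell$, with equality only if $x=a$. So in an optimal profile $b=z_n$, $x=a$, and all remaining atoms host facilities. This proves the claim.

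Now smooth the distribution, and consider an optimal PNE. For small $\delta$, the player near $z_0$ earns exactly $w$. If she moves to $z_n$, the mediator must send a mass of at least $m-w$ from the bump at $z_n$ to other players. These players are located near $z_1,\dots,z_{n-1}$, each of which is at least $\ell$ away from $z_n$. Up to an error that vanishes with $\delta$, the excess is therefore at least
$$(m-w)\,\ell=\Big(1-\frac{4\ell}R\Big)\frac\ell n=(1-o(1))\,n^{-1-1/d}.$$
Choosing $\delta$ small enough for each $n$ completes the proof. ∎

**Proof of Proposition 3.** Fix a small $\beta>0$. Put mass $1-\beta$ at $0$, and mass $\beta/(n-1)$ at each of $n-1$ distinct points of $[1-\beta,1]$. The unique optimal profile has one facility at each atom.

Smooth this distribution, and consider an optimal PNE of a neutral mediator. For small $\delta$, a player near one of the light atoms earns at most $\beta$. Let her move to the exact location of the player near $0$. She still earns at most $\beta$, and by neutrality so does the player she joins.

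Hence a mass of at least $1-3\beta$ from the bump at $0$ is sent to facilities near $[1-\beta,1]$. The excess is at least $(1-3\beta)(1-\beta)$, up to an error that vanishes with $\delta$. This exceeds $1-\gamma$ when $\beta$ and $\delta$ are small enough. ∎
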